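# Discarding Cuts in the Nonsmooth Extended Cutting Plane Method: A Fixed Schedule Is Safe Exactly When Its Chromatic Number Is Infinite

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended cutting plane algorithm of Eronen, Mäkelä and Westerlund for $f^\circ$-pseudoconvex objective functions discards its objective cuts whenever the upper bound improves. Its convergence theorem assumes that the iterates have at most one accumulation point. We show that this assumption cannot be removed, even for a convex function of two variables.

We then consider all schedules, fixed in advance, for reusing the cuts made at the improving points. A schedule defines a graph. Assuming, as those authors do, that valid α coefficients are available, the algorithm converges on every problem if and only if this graph has infinite chromatic number. Otherwise it fails on a convex problem in five variables in which every subproblem has a unique solution. For example, keeping the cuts whose age is a square is safe, whereas keeping those whose age is one or a prime is not. The chromatic number of the tail of the graph is exactly the least number of accumulation points that the improving points of a failing run can have.

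**Keywords:** Nonsmooth MINLP; Extended cutting plane algorithm; Cut dropping; Generalized convexity; Chromatic number; Counterexample

## 1 Introduction

Cutting plane methods solve a Mixed-Integer NonLinear Programming (MINLP) problem through a sequence of MILP problems. These grow with every cut, so it is important to know which cuts may be forgotten.

The αECP method of Westerlund and Pörn [11] was extended to nonsmooth $f^\circ$-pseudoconvex functions by Eronen, Mäkelä and Westerlund [4]. Their Algorithm 4.1, which treats a nonlinear objective, discards all objective cuts each time a better point is found. It is proved to converge if the solution sequence has at most one accumulation point [4, Theorem 4.4]. Whether this hypothesis is needed is not settled there.

Sufficient conditions for dropping cuts go back to Topkis [10], Eaves and Zangwill [3] and Hogan [7]. More recently, Zhou, Gupta and Udell [12] showed that $n+1$ cuts suffice for the sum of a strongly convex function and a Lovász extension. In these works the state of the computation guides the dropping. The rule in [4] depends only on when a cut was made. We know of no earlier characterization of the safe rules of this kind.

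In this article we give one. Number the improving points $z_1,z_2,\dots$ and join $s$ to $r$ if the schedule includes the cut at $z_s$ during the search for $z_r$. Let $\chi$ be the least number of colours needed for a tail of this graph. We prove the following.

- If $\chi=\infty$, the algorithm converges on every $f^\circ$-pseudoconvex problem. If $\chi<\infty$, it converges whenever $(z_r)$ has fewer than $\chi$ accumulation points. The algorithm of [4] has $\chi=2$.
- Every schedule with $\chi<\infty$ fails on a convex problem in five continuous variables, with exactly $\chi$ accumulation points of $(z_r)$. The failure involves no ties or choices of subgradient, and it persists when the subproblems are solved exactly.
- That example discards the cuts made at non-improving points, as in [4]. With a positive feasibility tolerance, a second example, whose number of binary variables depends on the schedule, fails whichever of those cuts are kept.
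- For schedules based on age and convex problems in $n\ge5$ continuous variables, the worst relative error of the limit lies between $\chi^{-2/(n-4)}/112$ and $100\chi^{-2/n}$.

Thus the number of stored cuts does not decide convergence. A schedule may store 99 per cent of the cuts made at improving points and fail, or store an arbitrarily slowly growing number and succeed.

The main work is in the counterexamples, where a single convex function must steer the algorithm along an arbitrary infinite colouring. Three ingredients are borrowed. Colouring indices by small cells of a compact set is the standard link between recurrence and chromatic numbers; see Katznelson [8]. Separated points on a sphere occur in Nemirovski's example for Kelley's method [6, Section XV.1]. Counting points together with their normals goes back to Dudley [2].

Section 2 collects auxiliary facts. The algorithm and its convergence are treated in Section 3, and the counterexamples in Section 4. Section 5 examines particular schedules, and Section 6 concludes.

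## 2 Preliminaries

We write $\partial f$ for the Clarke subdifferential and $f^\circ$ for the generalized directional derivative [1].

**Definition 2.1.** A locally Lipschitz continuous function $f$ is *$f^\circ$-pseudoconvex* if $f(w)<f(z)$ implies $f^\circ(z;w-z)<0$.

In that case $f(w)<f(z)$ gives $\xi^T(w-z)<0$ for all $\xi\in\partial f(z)$. Finite convex functions belong to this class. We need a uniform version of the inequality.

**Lemma 2.2.** *Let $f$ be $f^\circ$-pseudoconvex, let $Z$ be nonempty and compact, and suppose that $f(z^*)<\min_Z f$. Then there is $\delta>0$ such that $\xi^T(z^*-z)\le-\delta$ for all $z\in Z$ and $\xi\in\partial f(z)$. If $f$ is convex, one may take $\delta=\min_Z f-f(z^*)$.*

*Proof.* The first claim is a special case of [4, Lemma 2.10]. The second is the subgradient inequality. □

The next two lemmas are used in the counterexamples.

**Lemma 2.3.** *Let $f$ be the supremum of a family of affine functions with uniformly bounded coefficients, whose gradients have norm at most $K$. Then $f$ is convex and $K$-Lipschitz. If one member is strictly greater at $z$ than the supremum of the others, then $f$ equals that member near $z$.*

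*Proof.* The supremum of any nonempty subfamily is finite, convex and $K$-Lipschitz. The last claim follows by continuity. □

**Lemma 2.4.** *Let $d,k\ge2$ and $M=2k^{2/(d-1)}$. There are unit vectors $p_1,\dots,p_k\in\mathbb R^d$ with $p_a^Tp_b\le1-1/M$ for $a\ne b$.*

*Proof.* Put $\rho=k^{-1/(d-1)}$. Take a maximal subset of the unit ball of $\mathbb R^{d-1}$ with mutual distances at least $\rho$. The balls of radius $\rho$ around its points cover the unit ball, so it has at least $k$ points. Lifting them to the upper unit hemisphere does not decrease distances. Hence $p_a^Tp_b\le1-\rho^2/2=1-1/M$. □

## 3 The algorithm with a schedule

We consider the problem

$$\min\{f(z)\mid z\in N\cap L\},\qquad N=\{z\mid g_j(z)\le0\text{ for all }j\}.\tag{GP}$$

Here $L=X\times Y$, where $X\subset\mathbb R^n$ is a compact convex polytope and $Y\subset\mathbb Z^m$ is finite. The case $m=0$ is allowed. The objective and the finitely many functions $g_j$ are $f^\circ$-pseudoconvex, and $N\cap L\neq\emptyset$. Let $z^*$ be a minimizer and $f^*=f(z^*)$. Let $K>0$ bound the norms of the subgradients of $f$ on $L$.

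### 3.1 The algorithm

**Definition 3.1.** A *schedule* is a sequence $R=(R_r)_{r\ge1}$ of sets with $r\in R_r\subset\{1,\dots,r\}$. Its graph has the positive integers as vertices and the edges $\{s,r+1\}$ for $s\in R_r$. We denote by $\chi(R)$ the least $k$ such that, for some $r_0$, the vertices $r\ge r_0$ can be coloured with $k$ colours so that adjacent vertices have different colours. If there is no such $k$, then $\chi(R)=\infty$.

Clearly $\chi(R)\ge2$. Moreover, $\chi(R)$ is finite exactly when the whole graph has a finite colouring.

At a point $w$ the algorithm chooses any $\xi(w)\in\partial f(w)$ and forms the *cut* $l_w(z)=\xi(w)^T(z-w)$. Given an upper bound $f_r$ and a finite set $J$ of points with $f(w)\ge f_r$, it solves

$$\min\{\mu\mid \mu\le f_r,\ \ f(z)\le f_r,\ \ f_r+l_w(z)\le\mu\ \ (w\in J),\ \ z\in N\cap L\}.\tag{1}$$

Write $V(z)=\max_{w\in J}l_w(z)$, so that $\mu=f_r+V(z)$ at a solution.

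As in [4, Section 4], problem (1) is solved by the NαECP method, with a tolerance $\varepsilon_g>0$ and with valid α coefficients known beforehand. This method first omits the nonlinear constraints, including $f(z)\le f_r$. It then adds linearizations until no violation exceeds $\varepsilon_g$, which takes finitely many steps [4, Theorem 3.8]. For convex functions we use $\alpha=1$. We also allow $\varepsilon_g=0$, meaning that (1) is solved exactly.

Any $\tilde z\in N\cap L$ with $f(\tilde z)<f_r$ has $V(\tilde z)<0$ and is therefore feasible in (1). The returned point $z\in L$ is optimal in a relaxation of (1), so

$$V(z)\le V(\tilde z)\quad\text{for every such }\tilde z.\tag{2}$$

**Algorithm 3.1.**

0. Choose $\varepsilon_f\ge0$ and a point $z_1\in L$ with all $g_j(z_1)\le\varepsilon_g$. Set $r=1$.
1. Begin *stage* $r$ by setting $f_r=f(z_r)$ and $J=\{z_s\mid s\in R_r\}$.
2. Solve (1). Stop if it is infeasible, or if the returned point $z$ satisfies $-V(z)\le\varepsilon_f$.
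3. If $f(z)\ge f_r$, call $z$ a *null point*, add it to $J$ and go to step 2. Otherwise set $z_{r+1}=z$, increase $r$ by one and go to step 1.

The schedule $R_r=\{r\}$ gives Algorithm 4.1 of [4]. Both $|f_r-\mu|\le\varepsilon_f$ and $|f(z)-\mu|\le\varepsilon_f$ appear as stopping tests in [4]. We use the former, but our counterexamples are valid for either.

An *extension* of Algorithm 3.1 may in step 1 also put into $J$ any null points of earlier stages. It may choose them in any way.

Let $\hat f=\inf_r f_r$. We say that a run *converges* if $\hat f\le f^*$. The points $z_r$ violate the constraints by at most $\varepsilon_g$, so this is convergence to an $\varepsilon_g$-feasible global minimum in the sense of [4].

### 3.2 The convergence proof

The results of this subsection hold for Algorithm 3.1 and all its extensions.

**Lemma 3.2.** *Suppose that a run does not stop and that, for some $\delta>0$, every returned point satisfies $V(z)\le-\delta$. Then there are infinitely many stages, $\chi(R)$ is finite, and $(z_r)$ has at least $\chi(R)$ accumulation points.*

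*Proof.* A returned point satisfies $\xi(w)^T(z-w)\le-\delta$, and hence $\|z-w\|\ge\delta/K$, for every $w\in J$. The null points of one stage are thus mutually separated. Since $L$ is compact, every stage ends.

The last subproblem of stage $r$ gives $\|z_{r+1}-z_s\|\ge\delta/K$ for $s\in R_r$. Partition $L$ into finitely many sets of diameter less than $\delta/K$, and colour $r$ by the set containing $z_r$. Adjacent vertices receive different colours, so $\chi(R)<\infty$.

Suppose that $(z_r)$ has $q<\infty$ accumulation points. For large $r$, the point $z_r$ is at distance less than $\delta/(2K)$ from one of them. Using that point as the colour of $r$ shows that $\chi(R)\le q$. □

**Theorem 3.3.** *Consider a run with $\chi(R)=\infty$, or one in which $(z_r)$ has fewer than $\chi(R)$ accumulation points. If $\varepsilon_f=0$, the run converges. If $\varepsilon_f>0$, it stops after finitely many subproblems.*

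*Proof.* Let $\varepsilon_f=0$ and suppose that $\hat f>f^*$. Every set $J$ lies in the compact set $Z=\{z\in L\mid f(z)\ge\hat f\}$. By Lemma 2.2 and (2), every subproblem is feasible and returns a point with $V(z)\le V(z^*)\le-\delta$. The run therefore does not stop, and Lemma 3.2 contradicts the hypothesis.

If $\varepsilon_f>0$ and the run does not stop, apply Lemma 3.2 with $\delta=\varepsilon_f$. □

For a convex objective, a finite chromatic number still limits the error.

**Theorem 3.4.** *Let $f$ be convex, $n\ge1$, $\varepsilon_f=0$ and $\chi(R)<\infty$. Let $D$ be the diameter of $L$. Then every run satisfies*

$$\hat f-f^*\le100\,KD\,\bigl(|Y|/\chi(R)\bigr)^{2/n}.$$

*Proof.* Assume that $\Delta=\hat f-f^*>0$, and note that $\Delta\le KD$. In the preceding proof we may take $\delta=\Delta$. So there are infinitely many stages, and for adjacent $s<r$ we have

$$\xi(z_s)^T(z_r-z_s)\le-\Delta .$$

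For large $s$, convexity also gives $\xi(z_r)^T(z_s-z_r)\le f_s-f_r\le\Delta/2$. Therefore

$$(\xi(z_r)-\xi(z_s))^T(z_r-z_s)\ge\Delta/2.$$

Write $z_r=(x_r,y_r)$, let $\xi_r$ be the $x$-part of $\xi(z_r)$, and put $\zeta_r=(x_r-x_1)/D+\xi_r/K$. Then $\|\zeta_r\|\le2$. If $s<r$ are large and adjacent and $y_r=y_s$, the inequality $\|a+b\|^2\ge4a^Tb$ yields

$$\|\zeta_r-\zeta_s\|^2\ge2\Delta/(KD).$$

Let $\rho^2=\Delta/(4KD)$. The ball of radius 2 in $\mathbb R^n$ can be covered by at most $(1+4/\rho)^n\le(5/\rho)^n$ balls of radius $\rho$. Colour $r$ by $y_r$ together with a ball containing $\zeta_r$. Large adjacent vertices get different colours. Hence $\chi(R)\le|Y|(100KD/\Delta)^{n/2}$. □

## 4 Schedules with finite chromatic number

In this section $\chi(R)<\infty$. Colour a tail of the graph with $\chi(R)$ colours, and give new colours to the remaining vertices. If the whole graph can be coloured with $\chi(R)$ colours, use such a colouring instead. We obtain colours $c_r\in\{1,\dots,k\}$ with

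$$c_s\ne c_{r+1}\quad\text{for all }s\in R_r.\tag{3}$$

By minimality, exactly $\chi(R)$ colours occur infinitely often.

Both constructions use a sequence $t_r=2^{1-r}t_1>0$, the values $\varphi_r=t_r+t_r^2$, and the tangent lines

$$T_r(t)=(1+2t_r)t-t_r^2=t+t^2-(t-t_r)^2.$$

These satisfy

$$T_r(t_r)=\varphi_r,\qquad T_s(t_r)\le\varphi_r-t_r^2/4\quad(s\ne r).\tag{4}$$

In the first construction every stage has two null points. Their cuts determine the next improving point, which is placed at a site where the stored cuts are slack.

**Theorem 4.1.** *Let $\chi(R)<\infty$ and $n\ge5$. There are a polytope $X\subset\mathbb R^n$, a convex Lipschitz function $f$ and a starting point $z_1$ with the following properties. For every $\varepsilon_g\in[0,1]$ and $\varepsilon_f\in[0,2]$, when Algorithm 3.1 is applied to $\min_Xf$:*

*(i) every subproblem and linear program encountered has a unique solution, and $f$ is differentiable at that solution and at $z_1$;*

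*(ii) the run never stops, and $\hat f-f^*\ge5/2$;*

*(iii) the sequence $(z_r)$ has exactly $\chi(R)$ accumulation points.*

*Moreover, $X$ has diameter $14$ and one may take $K=20k^{2/(n-4)}$.*

*Proof.* **The polytope.** Apply Lemma 2.4 with $d=n-3$. Put $P=\operatorname{conv}\{p_1,\dots,p_k\}$, $W=8M$ and $t_1=1/(2W)$. Since $M\ge2$, we have $t_1\le1/32$. Write $z=(x,v,\tau,\lambda)\in\mathbb R\times\mathbb R^d\times\mathbb R\times\mathbb R$ and define

$$B=\{(x,v,0,0)\mid |x|\le1,\ v\in P\},\qquad E=\{(0,0,\tau,1)\mid|\tau|\le7\}.$$

Let $X=\operatorname{conv}(B\cup E)$. Its diameter is $14$.

Affine functions can be prescribed independently on $B$ and $E$. We use the notation

$$[\,a_0+a_1x+a_2^Tv\ \mid\ b_0+b_1\tau\,]=a_1x+a_2^Tv+b_1\tau+(1-\lambda)a_0+\lambda b_0 .$$

This function equals the left entry on $B$ and the right entry on $E$. If its minima over $B$ and $E$ differ, all its minimizers over $X$ lie in the set with the smaller minimum.

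**The function.** Let $f$ be the supremum of the following functions, where $r\ge1$:

$$\begin{aligned}
H&=[\,-x-3\ \mid\ -\tau-5\,],\\
A_r&=[\,T_r(x)+4M(p_{c_r}^Tv-1)\ \mid\ W(\tau-t_r)-t_r-5\,],\\
C_r&=[\,x-t_r-2-p_{c_{r+1}}^Tv\ \mid\ T_r(\tau)\,].
\end{aligned}$$

Their coefficients are uniformly bounded. The four blocks of $\nabla A_r$ have norms at most $2$, $4M$, $8M$ and $4M$. The gradients of $H$ and $C_r$ have norm less than $4$. Thus Lemma 2.3 applies with $K=10M=20k^{2/(n-4)}$.

Put $z_r=(t_r,p_{c_r},0,0)$. Let $\bar w$, $w_r$ and $u_r$ be the points of $E$ with $\tau=-7$, $\tau=-5-\varphi_r$ and $\tau=t_r$, respectively. We evaluate $f$ at these points.

- At $z_r$ we have $A_r=\varphi_r$, and $A_s\le\varphi_r-t_r^2/4$ for $s\ne r$ by (4). The functions $H$ and $C_s$ are negative there.
- At $u_r$ we have $C_r=\varphi_r$, and $C_s\le\varphi_r-t_r^2/4$ for $s\neq r$. Also $H<0$ and $A_s\le Wt_1-5<0$.
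- On the part of $E$ with $\tau\le-5/2$ we have $A_s\le-5$ and $C_s\le\tau\le H$. Hence $f=H$ there, so $f(\bar w)=2$ and $f(w_r)=\varphi_r$. The point with $\tau=-5/2$ shows that $f^*\le-5/2$.

By Lemma 2.3, $f$ coincides with $A_r$ near $z_r$, with $C_r$ near $u_r$, and with $H$ near $\bar w$ and $w_r$. In particular,

$$l_{z_r}=A_r-\varphi_r,\qquad l_{w_r}=H-\varphi_r,\qquad l_{u_r}=C_r-\varphi_r.$$

We record two more facts. Since $t_s$ and $\varphi_s$ decrease,

$$l_{z_s}\le l_{z_r}\quad\text{on }E\text{ for }s\le r.\tag{5}$$

On $B$ we have $A_r\ge-2-W$ and $H\ge-4$, so $A_r+WH\ge-2-5W$. On $E$ this sum is the smaller constant $-(W+1)(5+t_r)$. Thus

$$A_r+WH\ge-(W+1)(5+t_r)\quad\text{on }X,\text{ with equality exactly on }E.\tag{6}$$

We now show that stage $r$, begun at $z_r$, returns $w_r$, $u_r$ and $z_{r+1}$ in this order.

**First subproblem.** Here $J=\{z_s\mid s\in R_r\}$. We have $V\ge A_r-\varphi_r$, with equality on $E$ by (5). The function $A_r$ is at least $-2-W$ on $B$, increases along $E$, and is less than $-7W$ at $\bar w$. So the first linear program has the unique solution $\bar w$.

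Since $f(\bar w)-f_r=2-\varphi_r>\varepsilon_g$, the linearization $H\le\varphi_r$ is added. Subject to it, (6) gives

$$V+\varphi_r\ge A_r\ge-(W+1)(5+t_r)-W\varphi_r.$$

Equality holds throughout exactly when $z\in E$ and $H(z)=\varphi_r$, that is, at $w_r$. As $f(w_r)=f_r$, this point is the unique exact solution of (1). It is a null point, and $V(w_r)<-5$.

**Second subproblem.** Now $w_r\in J$. By (6),

$$V+\varphi_r\ge\max\{A_r,H\}\ge\frac{A_r+WH}{W+1}\ge-5-t_r.$$

Equality requires $z\in E$ and $A_r(z)=H(z)$, which means $z=u_r$. By (5), equality does hold there. Since $f(u_r)=f_r$, the point $u_r$ solves both the first linear program and (1) uniquely. It is a null point.

**Third subproblem.** Now also $u_r\in J$. On $E$,

$$H+C_r=-5+2t_r\tau-t_r^2>-6.$$

On $B$,

$$H+C_r=-5-t_r-p_{c_{r+1}}^Tv\ge-6-t_r,$$

with equality only for $v=p_{c_{r+1}}$. Consequently

$$V+\varphi_r\ge\max\{H,C_r\}\ge-3-t_{r+1}\quad\text{on }X.$$

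Equality requires $z\in B$, $v=p_{c_{r+1}}$ and $H=C_r$. The last condition gives $x=t_{r+1}$, so the only candidate is $z_{r+1}$.

It remains to check the stored cuts at this point. For $s\in R_r$, condition (3) and Lemma 2.4 give

$$l_{z_s}(z_{r+1})\le T_s(t_{r+1})-\varphi_s-4<-4<-3-t_{r+1}-\varphi_r.$$

Thus $z_{r+1}$ is the unique solution of the linear program. Since $f(z_{r+1})=\varphi_{r+1}<f_r$, it also solves (1) uniquely and ends the stage.

In all three subproblems both $f_r-\mu$ and $f(z)-\mu$ exceed $2$, so the run never stops. By induction $f_r=\varphi_r\to0$, while $f^*\le-5/2$. The accumulation points of $(z_r)$ are the points $(0,p_a,0,0)$ for the colours $a$ that occur infinitely often. □

One might hope to repair a schedule by keeping the cuts at null points. The second construction rules this out when $\varepsilon_g>0$, which is the setting of [4, Section 4].

**Theorem 4.2.** *Let $\chi(R)<\infty$ and $\varepsilon_g>0$. There are a problem $\min_Lf$, with $f$ convex, one continuous variable and $k$ binary variables, and a starting point with the following property. For every $\varepsilon_f\in[0,2]$, every extension of Algorithm 3.1 runs forever with $\hat f-f^*\ge1$. Every MILP problem encountered has a unique solution, at which $f$ is differentiable, and $(z_r)$ has exactly $\chi(R)$ accumulation points.*

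*Proof.* Let $X=[-1,1]$ and $Y=\{e_0,e_1,\dots,e_k\}$, where $e_0=0$ and the other points are the unit vectors of $\mathbb R^k$. Put $\eta=\min\{\varepsilon_g,1\}$, $t_1=\eta/8$, $\sigma_r=1+2t_r$ and

$$q_r(x)=\sigma_r(x-t_{r+1})-t_{r+1}-3.$$

The points of $Y$ are affinely independent. Hence the following table defines affine functions $H$ and $A_r$ on $\mathbb R^{1+k}$.

| $y$ | $H-\eta$ | $A_r-\varphi_r$ |
|---|---|---|
| $e_0$ | $-x-1$ | $q_r(x)-1$ |
| $e_{c_r}$ | $-x-3$ | $\sigma_r(x-t_r)$ |
| $e_{c_{r+1}}$ | $-x-3$ | $q_r(x)$ |
| any other $e_a$ | $-x-3$ | $q_r(x)+t_{r+2}$ |

Let $f$ be the supremum of $H$ and all the $A_r$. Put $w=(-1,e_0)$ and $z_r=(t_r,e_{c_r})$.

At $w$ we have $H=\eta$ and $A_s<-3$ for all $s$. At $z_r$ we have $A_r=\varphi_r$. The other $A_s$ with $c_s=c_r$ are bounded there by (4), and all remaining functions are at most $-2$. By Lemma 2.3, $f$ is differentiable at these points, and

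$$l_w=H-\eta,\qquad l_{z_r}=A_r-\varphi_r.$$

At $(-1,e_1)$ every function is at most $-1$, so $f^*\le-1$.

Suppose that stage $r$ has been reached through $z_1,\dots,z_r$ and that $w$ is the only possible earlier null point. There are two cases.

If $w\notin J$, then each cut $l_{z_s}$ has $w$ as its unique minimizer over $L$. The same is therefore true of $V$. Since $0\le f(w)-f_r\le\varepsilon_g$, the point $w$ is returned at once and becomes a null point. Here $V(w)<-4$.

If $w\in J$, consider $l_{z_r}+\sigma_rl_w$, which does not depend on $x$. By the table it equals $-(1+\sigma_r)(3+t_{r+1})$ for $y=e_{c_{r+1}}$, and it is strictly larger for every other $y\in Y$. Hence $V\ge-3-t_{r+1}$ on $L$. Equality requires $y=e_{c_{r+1}}$ and $l_{z_r}=l_w$, that is, $z=z_{r+1}$.

For $s\in R_r$ with $s<r$, condition (3) gives

$$l_{z_s}(z_{r+1})\le q_s(t_{r+1})+t_{s+2}\le-3-t_{s+1}+t_{s+2}=-3-t_{s+2}\le-3-t_{r+1}.$$

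So $z_{r+1}$ is the unique solution, and it improves the upper bound.

In both cases $f_r-\mu$ and $f(z)-\mu$ exceed $2$. By induction the run passes through all the $z_r$, and $\hat f=0$. The accumulation points of $(z_r)$ are the points $(0,e_a)$ for the colours $a$ that occur infinitely often. □

Together, these results give the characterization.

**Theorem 4.3.** *Fix a schedule $R$ and $\varepsilon_g\in[0,1]$. The following statements about Algorithm 3.1 are equivalent.*

*(a) $\chi(R)=\infty$.*

*(b) With $\varepsilon_f=0$, every run on every problem (GP) converges.*

*(c) For every $\varepsilon_f>0$, every run on every problem (GP) stops.*

*(d) With $\varepsilon_f=0$, every run converges when a convex function is minimized over a polytope in $\mathbb R^5$.*

*If $\varepsilon_g>0$, then (a), (b) and (c) are also equivalent for each extension. If $\chi(R)<\infty$, the least possible number of accumulation points of $(z_r)$ in a nonconvergent run with $\varepsilon_f=0$ is exactly $\chi(R)$.*

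*Proof.* By Theorem 3.3, (a) implies the other statements. If (a) fails, Theorem 4.1 refutes (b), (c) and (d), and Theorem 4.2 refutes (b) and (c) for extensions. The last claim follows from Theorems 3.3 and 4.1. □

## 5 Examples

### 5.1 The original algorithm in two variables

For $R_r=\{r\}$ a much smaller example is available. Given $\varepsilon_g>0$, put $\eta=\min\{\varepsilon_g,1\}$ and consider

$$\min_{x\in[0,3]^2}\ \max\{\,2-x_1-3x_2,\ \ 2-3x_1-x_2,\ \ x_1+x_2-6+\eta\,\}.$$

Every point of the square solves the initial feasibility problem of [4], so we may start from $(2-\eta,0)$.

Suppose that a stage begins at $(t,0)$ with $2-\eta\le t<2$. Then $f_r=2-t$, and the cut is $t-x_1-3x_2$. Its unique minimizer is $(3,3)$, where $f=\eta$. This point is accepted as a null point and gives the cut $x_1+x_2-6$. Since

$$(t-x_1-3x_2)+3(x_1+x_2-6)=2x_1+t-18,$$

the next subproblem has the unique solution $(0,(t+6)/4)$. There $f=f_r/4$ and $V<-4$. The next stage is symmetric.

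Thus $f_r=4^{1-r}\eta\to0$, although $f(4/3,4/3)=\eta-10/3\le-7/3$. The improving points accumulate at $(2,0)$ and $(0,2)$, and the only null point is $(3,3)$. The run does not stop for any $\varepsilon_f\le2$. Hence the accumulation point hypothesis cannot be dropped from [4, Theorem 4.4], or from the finite termination remark that follows it.

### 5.2 Schedules based on age

Say that the cut at $z_s$ has *age* $r+1-s$ during stage $r$. A set $S$ of positive integers containing $1$ defines the schedule

$$R_r=\{s\ge1\mid r+1-s\in S\}.$$

Two vertices are then adjacent when their difference lies in $S$. Every tail of this graph is isomorphic to the whole graph, so $\chi(R)$ is its ordinary chromatic number. Table 1 lists some cases.

**Table 1: Schedules based on age**

| Ages kept | Size of $R_r$ | $\chi(R)$ | Always convergent |
|---|---|---|---|
| $1$, as in [4] | $1$ | $2$ | no |
| $1,\dots,q$ | at most $q$ | $q+1$ | no |
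| non-multiples of $q\ge2$ | about $(1-1/q)r$ | $q$ | no |
| $1$ and the primes | about $r/\ln r$ | $4$ | no |
| powers of two | about $\log_2r$ | $3$ | no |
| squares | $\lfloor r^{1/2}\rfloor$ | $\infty$ | yes |
| cubes | $\lfloor r^{1/3}\rfloor$ | $\infty$ | yes |

In each row with a finite value $\chi$, the set $S$ contains $1,\dots,\chi-1$ and no multiple of $\chi$. So $\chi$ consecutive vertices are mutually adjacent, and the residues modulo $\chi$ give a colouring.

The last two rows use the Furstenberg–Sárközy theorem [5, 9]. It states that, for every $j\ge1$, a set of positive integers with positive upper density contains two elements whose difference is a positive $j$th power. In any finite colouring, some colour class has positive upper density.

The graph for the cubes has no triangle, because $a^3+b^3=c^3$ has no solution in positive integers. So the chromatic number in Theorem 4.3 cannot be replaced by the clique number. Large cliques do provide simple safe schedules, however. It is enough to keep permanently the cuts at $z_s$ for all $s$ in some infinite set, however sparse.

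Finally, we state the error bounds for schedules based on age.

**Corollary 5.1.** *Let $R$ be based on age, with $\chi=\chi(R)<\infty$, and let $n\ge5$, $\varepsilon_g\in[0,1]$ and $\varepsilon_f=0$. Take the supremum over all runs of Algorithm 3.1 for convex $K$-Lipschitz functions on polytopes of diameter $D>0$ in $\mathbb R^n$, with $K$ and $D$ arbitrary. Then*

$$\frac1{112}\,\chi^{-2/(n-4)}\ \le\ \sup\frac{\hat f-f^*}{KD}\ \le\ 100\,\chi^{-2/n}.$$

*Proof.* The upper bound is Theorem 3.4. In Theorem 4.1 we have $k=\chi$, so $KD=280\chi^{2/(n-4)}$, while $\hat f-f^*\ge5/2$. □

## 6 Conclusions

The convergence theorem of [4] for $f^\circ$-pseudoconvex objectives is false without its hypothesis on accumulation points. The number one in that hypothesis is the case $\chi=2$ of a sharp bound: a fixed schedule tolerates $\chi-1$ accumulation points of the improving points, but not $\chi$. The hypothesis can be dropped exactly for the schedules with infinite chromatic number.

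The characterization concerns schedules fixed in advance. It does not cover rules that select the cuts at improving points by their slacks or multipliers. We have not determined whether five is the smallest dimension possible in Theorem 4.3(d), and the two exponents in Corollary 5.1 do not coincide.
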